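# Self-enforcing policies for robust team Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a robust team Markov game, a controller computes the policy that maximizes the worst-case return of a team, and the players are assumed to carry it out although each has a payoff of her own. We determine the cost of removing this assumption. Consider $n$ players with at most $k$ actions each, $m$ states, arbitrary rectangular uncertainty, and one-step payoffs that differ between players by at most $\Gamma$. We construct a policy that no player wants to disobey after any history, and under which every player's own worst-case return is within $O(mnk\log k)\Gamma$ *per epoch* of the robust team optimum. If the game is symmetric and the uncertainty cannot reverse the ranking of the players' payoffs, the same bound holds for the *total* loss over the infinite horizon. In robust sequential social dilemmas the total loss is at most $m(n+1)\Gamma$, and a public lottery can replace the controller. These results hold for every discount factor and require no ergodicity. Examples show that the first two bounds are optimal up to a factor $O(\log k)$ and that the third is asymptotically exact. The main tool is a bound on the total-variation length of the law of a finite Markov chain.

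**Index Terms**—Team Markov games, robust control, correlated equilibrium, sequential social dilemmas.

## I. INTRODUCTION

Markov games [2] describe players whose joint actions determine both their current payoffs and the state in which they meet next. In a team Markov game the players pursue one objective, usually the average of their payoffs. The problem then becomes one of optimal control, and dynamic programming solves it.

Huang, Cao, and Wang [1] extended this model to uncertain transition probabilities. In their architecture, a central controller finds a policy with the best worst-case team return and tells each player her part. They applied it to *robust sequential social dilemmas* (RSSDs), in which a defector always earns more than a cooperator. To do so, they had to assume that the players adopt the objective of the group.

In a social dilemma, this assumption is the very thing in question. A controller can advise a coalition of nations or firms, but it cannot command them. We therefore ask how much of the robust team optimum survives if the advice must be in each player's own interest.

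There are two obstacles. First, a deviation can move the system irreversibly to states in which nobody can be punished. Second, each player guards against her own worst case, so a plan that is safe for the team need not be safe for any of its members.

### A. Related work

Robust dynamic programming is due to Nilim and El Ghaoui [3] and Iyengar [4]. For self-interested robust players, Kardeş, Ordóñez, and Hall [5] proved that stationary equilibria exist. Later work treats sample complexity [6] and average payoffs [7]. Stationary equilibria can be very inefficient, as the repeated prisoner's dilemma shows.

The closest results on efficiency are the folk theorems for Markov games with known transitions [8]–[10]. They concern the limit of patient players. They also assume irreducibility or a related form of independence from the initial state. Sorin's example [11] shows that with absorbing states, all discounted equilibria can remain inefficient. Krasikov and Lamba [12] study patient players who face an unknown sequence of stage games. Solan and Vieille [13] obtain approximate correlated equilibria in undiscounted Markov games without ergodicity, but their subject is existence.

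For games close to a team or potential game, the results in [14], [15] give approximate equilibria. Morris and Ui [16] show qualitatively that sets of potential maximizers survive small perturbations of information. We need exact equilibria with a quantitative guarantee, because a small incentive to deviate can recur in every epoch.

Several ingredients of our proofs are borrowed.

- Reversion to a stationary equilibrium is Friedman's trigger strategy [17].
- Selecting an equilibrium by its potential is standard for the price of stability [18].
- The dual variables of correlated equilibrium were read as Markov chains in [19], [20]. Those papers use stationary laws, whereas we follow the whole trajectory.
- Our analysis of that trajectory uses a two-particle determinant as in [21], and is related to the Lyapunov argument of [22].
- Our assignment of roles is in the spirit of approachability [23].

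### B. Contributions

We call a policy *self-enforcing* if obedience is exactly optimal for every robust player after every history. We bound the total discounted loss of the best such policy relative to the robust team optimum. Let $\lambda$ be the discount factor, $\Lambda_l=1+\lambda+\dots+\lambda^{l-1}\le l$, and $H_k=1+\frac12+\dots+\frac1k$.

| Games | Upper bound (Theorem 2) | Worst-case lower bound (Theorem 3) |
|---|---|---|
| all | $(nkH_k+3)\Lambda_m\Gamma/(1-\lambda)$ | $(n-1)(k-1)\Lambda_{m-n}\Gamma/(1-\lambda)$ |
| balanced | $(nkH_k+3)\Lambda_m\Gamma$ | $(n-1)(k-1)\Lambda_{m-1}\Gamma$ |
| RSSDs | $(n+1)\Lambda_m\Gamma$ | $(n-1)\Lambda_{m-1}\Gamma$ |

Balanced games are defined in Section II-C. They include all symmetric games whose transitions are known or whose payoffs do not depend on the next state.

The first row says that the team model is stable. A small conflict of interest has a proportionally small cost per epoch, whatever the stakes and the discount factor. The other rows say that in balanced games the cost per epoch is $O(1-\lambda)$, even if the conflict is large. This justifies the team assumption of [1] for every RSSD with patient players. To our knowledge, these results are new even when the transitions are known.

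**Notation:** $\Delta(X)$ is the set of distributions on a finite set $X$. Functions carry the maximum norm $\|\cdot\|$. Measures are row vectors with norm $\|\cdot\|_1$, and $\mu f=\sum_x\mu(x)f(x)$. The profile $(y,a^{-i})$ is $a$ with its $i$th entry replaced by $y$. We write $\mathbb 1[\cdot]$ for an indicator and set $\Lambda_0=0$.

## II. PROBLEM FORMULATION AND PRELIMINARIES

In this section, we recall the team model and then add the incentives of its members.

### A. Robust team Markov games

There are $n\ge2$ players and a set $\mathcal S$ of $m$ states. Player $i$ has an action set $\mathcal A^i$ with at most $k$ elements, and $\mathcal A=\prod_i\mathcal A^i$. When $a\in\mathcal A$ is played in state $s$, nature chooses $p$ from a nonempty compact set $\mathcal P(s,a)\subseteq\Delta(\mathcal S)$. The next state $s'$ has law $p$, and player $i$ receives $r^i(s,a,s')$. Nature may choose anew in each epoch, which is the rectangularity assumption of [3], [4]. The discount factor is $\lambda\in(0,1)$.

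The team payoff is $r=\frac1n\sum_i r^i$, and the *spread* of the game is
$$\Gamma=\max_{i,j,s,a,s'}|r^i(s,a,s')-r^j(s,a,s')|.$$
We assume $\Gamma>0$, since otherwise there is no conflict. For $v\in\mathbb R^{\mathcal S}$, let
$$\rho_{(s,a)}(v)=\min_{p\in\mathcal P(s,a)}\sum_{s'}p(s')\,[r(s,a,s')+\lambda v(s')],$$
and define $\rho^i_{(s,a)}(v)$ in the same way with $r^i$ in place of $r$. The robust team-optimal value $v^*$ is the unique solution of
$$v^*(s)=\max_a\rho_{(s,a)}(v^*).$$
We fix a maximizing decision rule $d^*$. Robust value iteration computes $v^*$ and $d^*$ [3], [4].

### B. Self-enforcing policies

In each epoch, the controller draws a profile $a$ and privately recommends $a^i$ to player $i$. The players then choose a profile $\hat a$. Both $a$ and $\hat a$ become public, and nature, who knows everything so far, chooses $p\in\mathcal P(s,\hat a)$.

A *history* $h$ lists all past states, recommendations, and actions, and ends with the current state $s$. A *policy* $\pi$ assigns to each history a law $\pi(\cdot\mid h)\in\Delta(\mathcal A)$ of the recommendation. It is *stationary* if this law depends only on $s$.

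Let $v^i_\pi(h)$ be the infimum, over nature's strategies, of the expected discounted return of player $i$ from $h$ when everybody obeys. By robust dynamic programming, it is the unique bounded solution of
$$v^i_\pi(h)=\sum_a\pi(a\mid h)\,J^i(h,a,a),\tag{1}$$
where
$$J^i(h,a,\hat a)=\min_{p\in\mathcal P(s,\hat a)}\sum_{s'}p(s')\,[r^i(s,\hat a,s')+\lambda v^i_\pi(h,a,\hat a,s')].$$
Define the worst-case team return $v_\pi$ likewise from $r$. Since an average of infima is at most the infimum of the average,
$$\frac1n\sum_i v^i_\pi(s)\le v_\pi(s)\le v^*(s).\tag{2}$$

**Definition 1.** A policy $\pi$ is *self-enforcing* if for every history $h$, player $i$, and $x,y\in\mathcal A^i$,
$$\sum_{a:\,a^i=x}\pi(a\mid h)\,\big[J^i(h,a,a)-J^i(h,a,(y,a^{-i}))\big]\ge0.\tag{3}$$
It is *publicly self-enforcing* if every term of these sums is nonnegative.

Condition (3) also excludes deviations that last many epochs. Indeed, let nature always choose the minimizer in $J^i$. Under any strategy of player $i$, her discounted past payoffs plus the discounted value of $v^i_\pi$ then form a bounded supermartingale.

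A self-enforcing policy is thus a subgame-perfect correlated equilibrium of robust players. In the public case, the whole recommendation can be announced, and the policy is a subgame-perfect equilibrium with a public lottery.

### C. Balanced games

Suppose that all players have the same action set. A permutation $g$ of the players acts on profiles by $(ga)^{g(i)}=a^i$. It is a *symmetry* if, for all arguments,
$$\mathcal P(s,ga)=\mathcal P(s,a),\qquad r^{g(i)}(s,ga,s')=r^i(s,a,s').$$
The symmetries form a group $\mathcal G$. They do not act on the state, which represents a shared environment.

**Definition 2.** A game is *balanced* if one of the following holds.

- **(B1)** Every permutation is a symmetry, and no difference $r^i(s,a,\cdot)-r^j(s,a,\cdot)$ takes both positive and negative values.
- **(B2)** $\mathcal G$ is transitive on the players, and every such difference is constant in $s'$.

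In an RSSD [1], there are two actions, payoffs and uncertainty sets depend on the number of cooperators, and defectors earn more than cooperators for every next state. Hence every RSSD satisfies (B1).

Condition (B2) allows games on vertex-transitive networks. If $\mathcal G$ is transitive and the transitions are known, then (B2) holds once the payoffs are replaced by their expectations over $s'$.

## III. SELF-ENFORCING POLICY SEEKING

We treat three cases together. They differ in two constants, $D$ and $\kappa$.

- **Case (a):** the game is arbitrary. Set $D=\Gamma/(1-\lambda)$ and $\kappa=nkH_k+3$.
- **Case (b):** the game is balanced. Set $D=\Gamma$ and $\kappa=nkH_k+3$.
- **Case (c):** the game satisfies (B1) with two actions, or it is balanced with payoffs of the public-goods form $r^i=b(s,a,s')-c(s,a^i)$. Set $D=\Gamma$ and $\kappa=n+1$.

### A. The algorithm

The policy follows $d^*$ and threatens to revert to a stationary self-enforcing policy $\sigma$, which we call the *fallback*. Three choices make this threat effective.

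First, the fallback is selected so that no single move, however irreversible, improves much on it. Second, cooperation is attempted only in states where its advantage over the fallback lies above a gap in the list of these advantages. The gap prevents unraveling from the states where cooperation is abandoned. Third, in balanced games the roles in $d^*(s)$ are distributed so that nature cannot single out one player.

**Algorithm 1** (self-enforcing team policy)

*Input:* $v^*$, $d^*$, and the fallback $\sigma$ of Lemma 2 below.

1. Set $u(s)=\min_i v^i_\sigma(s)$ and $\eta_l=\kappa D\Lambda_l$ for $l\ge0$.
2. Find the least $\ell\ge0$ such that no state has $v^*(s)-u(s)\in(\eta_\ell,\eta_{\ell+1}]$. Set
$$\mathcal S^+=\{s: v^*(s)-u(s)>\eta_{\ell+1}\}.$$
3. (Cooperation) As long as every state so far lies in $\mathcal S^+$ and all advice has been obeyed, recommend $g\,d^*(s)$, with $g$ chosen as follows.
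   - In case (a), $g$ is the identity.
   - In cases (b) and (c) under (B2), $g$ is drawn uniformly from $\mathcal G$ in each epoch.
   - Otherwise (B1) holds. Let $z^i$ be the undiscounted sum of the past values of $r^i-r$. Rank the roles in $d^*(s)$ by payoff, and let $g$ give better roles to players with smaller $z^i$.
4. (Fallback) From the first epoch at which the condition in step 3 fails, follow $\sigma$ forever.

By (B1), the ranking in step 3 can be chosen to be valid for all next states at once.

### B. The performance analysis

We first analyze a single epoch, and then use the result to construct the fallback.

#### 1) The one-stage form

The following lemma bounds the distance traveled by the law of a killed Markov chain, uniformly in its rates.

**Lemma 1.** *Let $Q$ be a $k\times k$ matrix with nonnegative off-diagonal entries and negative row sums. Let $\mu_t=\mu_0e^{tQ}$, where $\mu_0\ge0$ and $\|\mu_0\|_1\le1$. Then*
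$$\|\mu_0\|_1+\int_0^\infty\|\dot\mu_t\|_1\,dt\le 2kH_k.$$

The proof is in Appendix A. The lemma implies that a game close to a team game has an exact correlated equilibrium close to the optimum, however large its payoffs are.

**Theorem 1.** *Let $q^1,\dots,q^n:\mathcal A\to\mathbb R$ satisfy $\|q^i-q^j\|\le D$ for all $i,j$. The one-stage game with these payoffs has a correlated equilibrium $\alpha$ such that*
$$\alpha q^j\ge\max_{i,a}q^i(a)-(nkH_k+1)D\quad\text{for every }j.$$

*Proof.* Let $\phi=\frac12(\max_iq^i+\min_iq^i)$, so that $\|q^i-\phi\|\le D/2$. Let $a^*$ maximize $\phi$. It suffices to find a correlated equilibrium with $\alpha\phi\ge\phi(a^*)-nkH_kD$.

Consider the linear program that maximizes $\alpha\phi$ over $\alpha\in\Delta(\mathcal A)$ subject to
$$\sum_{a:\,a^i=x}\alpha(a)\,[q^i(a)-q^i(y,a^{-i})]\ge0\quad\text{for all }i\text{ and }x\ne y.$$
Attach a multiplier $Q_i(x,y)\ge0$ to each constraint, and choose the diagonal of $Q_i$ so that its rows sum to zero. Then $Q_i$ generates a Markov chain on $\mathcal A^i$. We let it act on the $i$th coordinate of functions on $\mathcal A$. The dual objective is
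$$\max_a\Big(\phi-\sum_iQ_iq^i\Big)(a).\tag{4}$$
By strong duality, it suffices to show that (4) is at least $\phi(a^*)-nkH_kD$ for all multipliers.

Run the $n$ chains independently from $a^*$. Let $\mu^i_t$ be their laws, and set
$$\mu_t=\bigotimes_i\mu^i_t,\qquad \nu=\int_0^\infty e^{-t}\mu_t\,dt\in\Delta(\mathcal A).$$
Since $\dot\mu_t=\mu_t\sum_iQ_i$,
$$\nu\Big(\phi-\sum_iQ_i\phi\Big)=-\int_0^\infty\frac{d}{dt}\big(e^{-t}\mu_t\phi\big)\,dt=\phi(a^*).\tag{5}$$

The signed measure $\mu_tQ_i$ is the product of $\dot\mu^i_t$ with probability measures, so its norm is $\|\dot\mu^i_t\|_1$. Put $\xi_t=e^{-t}\mu^i_t=\mu^i_0e^{t(Q_i-I)}$. Then $e^{-t}\dot\mu^i_t=\xi_t+\dot\xi_t$, and Lemma 1 gives
$$\|\nu Q_i\|_1\le1+\int_0^\infty\|\dot\xi_t\|_1\,dt\le2kH_k.$$
Therefore $|\nu Q_i(q^i-\phi)|\le kH_kD$ for each $i$. Together with (5), this shows that the function maximized in (4) has $\nu$-average at least $\phi(a^*)-nkH_kD$. ∎

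#### 2) The general form

Theorem 1 and a fixed-point argument supply the fallback.

**Lemma 2.** *There is a stationary self-enforcing policy $\sigma$ such that, with $u=\min_jv^j_\sigma$,*
$$\rho^i_{(s,a)}(v^i_\sigma)\le u(s)+(\kappa-2)D\quad\text{for all }i,s,a.\tag{6}$$
*In case (c), $\sigma$ is publicly self-enforcing.*

The proof is in Appendix B. Inequality (6) holds for every profile $a$, including those that $\sigma$ never uses. It therefore controls deviations from $d^*$, and it takes the place of an ergodicity assumption.

The next lemma, proved in Appendix C, bounds the return from obedience.

**Lemma 3.** *Let $h$ be a history in the cooperation phase of Algorithm 1 with current state $s$. For every player $i$ and every profile $a$ that can be recommended at $h$,*
$$J^i(h,a,a)\ge v^*(s)-\lambda\eta_\ell-2D.$$

We can now prove the main result.

**Theorem 2.** *In each of cases (a), (b), and (c), and for every $\lambda\in(0,1)$, the policy $\pi$ of Algorithm 1 is self-enforcing and satisfies*
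$$v^i_\pi(s)\ge v^*(s)-\kappa D\Lambda_m$$
*for every player $i$ and every initial state $s$. In case (c), which includes all RSSDs, $\pi$ is publicly self-enforcing.*

By (2), the same bound holds for the team return $v_\pi$.

*Proof.* In the fallback phase, the incentive conditions follow from Lemma 2.

Consider a history $h$ in the cooperation phase, with current state $s\in\mathcal S^+$ and recommendation $a$. The thresholds satisfy $\eta_{\ell+1}=\kappa D+\lambda\eta_\ell$. Lemma 3 and the definition of $\mathcal S^+$ therefore give
$$J^i(h,a,a)>u(s)+\eta_{\ell+1}-\lambda\eta_\ell-2D=u(s)+(\kappa-2)D.$$
Any profile $\hat a\ne a$ triggers the fallback. Hence, by (6),
$$J^i(h,a,\hat a)=\rho^i_{(s,\hat a)}(v^i_\sigma)\le u(s)+(\kappa-2)D.$$
Obedience is thus strictly better than any deviation, even for a player who knows all of $a$. This proves the claims about incentives.

It remains to bound the loss. By the minimality of $\ell$, each of the $\ell$ disjoint intervals $(\eta_l,\eta_{l+1}]$ with $l<\ell$ contains $v^*(s)-u(s)$ for some state $s$. These states lie outside $\mathcal S^+$, so
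$$\ell+|\mathcal S^+|\le m.$$
If the initial state $s$ is outside $\mathcal S^+$, then
$$v^i_\pi(s)\ge u(s)\ge v^*(s)-\eta_\ell\ge v^*(s)-\eta_m.$$
If $s\in\mathcal S^+$, then $\ell+1\le m$, and Lemma 3 gives
$$v^i_\pi(s)\ge v^*(s)-\lambda\eta_\ell-2D\ge v^*(s)-\eta_{\ell+1}\ge v^*(s)-\eta_m.$$
Since $\eta_m=\kappa D\Lambda_m$, the proof is complete. ∎

**Remark 1.** If step 2 returns $\ell=0$, the argument in Appendix C gives $v_\pi=v^*$, so the team loses nothing. The policy stores one bit and, under (B1), the balances $z^i$. Some memory is necessary for the bounds in cases (b) and (c), because in the repeated prisoner's dilemma the only stationary self-enforcing policy is permanent defection.

## IV. EXAMPLES

### A. A robust sequential social dilemma

The example in [1] has three players who move among a public goods game, a stag hunt, and a snowdrift game. Cooperation costs at most $1$, and $\Gamma=1$. The game is not irreducible, since universal defection freezes the state.

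Theorem 2 gives a subgame-perfect equilibrium in which every player's worst-case return is within $4(1+\lambda+\lambda^2)<12$ of $v^*$. Universal cooperation pays at least $1/2$ per epoch, so $v^*\ge1/(2(1-\lambda))$. The relative loss is therefore at most $24(1-\lambda)$.

### B. Games with the largest loss

The following games adapt the centipede game [24] and the traveler's dilemma [25]. Their transitions are known and deterministic.

**Theorem 3.** *Let $n,k\ge2$ and $\lambda\in(0,1)$.*

*(a) For every $m>n$, there are a game and a state $s$ such that every self-enforcing policy satisfies*
$$v^*(s)-v_\pi(s)\ge(n-1)(k-1)\Lambda_{m-n}\,\Gamma/(1-\lambda).$$

*(b) For every $m\ge2$ and $\epsilon>0$, there are a balanced game and a state $s$ such that every self-enforcing policy satisfies*
$$v^*(s)-v_\pi(s)\ge(1-\epsilon)(n-1)(k-1)\Lambda_{m-1}\,\Gamma.$$
*For $k=2$, this game is an RSSD.*

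*Proof.* In both games the actions are $0,\dots,k-1$.

(a) Put $D=\Gamma/(1-\lambda)$, $\beta=(1-\frac1{2n})D$, and $N=n(k-1)$. Give action $x$ of player $i$ the *level* $nx+i-1$, so that every level has a unique owner. Let $L(a)\in\{0,\dots,N\}$ be the least level in the profile $a$.

There are $m-n$ states arranged in a line and $n$ absorbing states $w_1,\dots,w_n$. From a state of the line, play moves to the next one if $L(a)=N$ and a next one exists. Otherwise it moves to $w_j$, where $j$ owns $L(a)$. Player $i$ receives $\Gamma\,\mathbb 1[s'=w_i]$ in every epoch. In the states of the line, every player also receives $\beta L(a)$.

We show by backward induction that a self-enforcing policy has $L(a)=0$ at every history ending in the line. The players' values there are then $(D,0,\dots,0)$.

Suppose that the largest value $L$ of $L(a)$ with positive probability is at least $1$. Let $j$ own the level $L-1$. She does not own $L$. In a recommended profile with $L(a)=L$, her action $x$ therefore has a level above $L$. By the maximality of $L$, whenever she is told $x$, the least level of the others is at most $L$.

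Let her play level $L-1$ instead of $x$. If the least level of the others is below $L-1$, her return does not change. If it equals $L$, which has positive probability, her return rises from $\beta L$ to $\beta(L-1)+D$. For $L=N$ this uses the induction hypothesis and $j=n\ne1$. This contradicts (3).

At the first state, the team return is thus $D/n$. Always playing $k-1$ yields at least $\beta N\Lambda_{m-n}$. The loss is at least
$$(n-\tfrac12)(k-1)D\Lambda_{m-n}-D/2\ge(n-1)(k-1)D\Lambda_{m-n}.$$

(b) For $0<\delta<1$, let
$$f^i(a)=\sum_ja^j-\max_ja^j-\mathbb 1\big[a^i=\max_ja^j\big]-\delta a^i.$$
Suppose that $a^i=\max_ja^j\ge1$ and that player $i$ lowers her action by one. If she was the only maximizer, only the term $\delta a^i$ affects her payoff. Otherwise, the changes in the sum and in the indicator cancel. In both cases she gains exactly $\delta$.

Play passes through $m$ states in a line, regardless of the actions, and stays in the last one. The payoffs are $f^i$ in the first $m-1$ states. In the last state they are $f^i$ multiplied by a factor in $(0,1)$, so small that all discounted returns from that state lie in an interval of length less than $\delta$. The game satisfies (B1), and $\Gamma=1+\delta(k-1)$.

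By backward induction, a self-enforcing policy recommends only $0$ in the first $m-1$ states. Indeed, by the induction hypothesis, continuation values differ by less than $\delta$. A player who is told the highest action that is recommended with positive probability would therefore gain by lowering it, unless it is $0$.

Compared with universal play of $k-1$, the team loses $(n-1-\delta)(k-1)$ in each of these $m-1$ epochs. Taking $\delta$ small proves the bound.

For $k=2$ and $\hbar$ cooperators, $f^i$ equals $\hbar-2-\delta$ for a cooperator and $\hbar-1$ for a defector. Both payoffs increase in $\hbar$, defectors earn more, and universal cooperation beats universal defection. These are the RSSD conditions of [1]. ∎

Theorem 2 is therefore optimal up to a factor $O(\log k)$ in case (a) when $m\ge2n$, and in case (b) when $m\ge2$. For RSSDs, the ratio of the two bounds tends to $1$ as $m$ and $n$ grow, uniformly in $\lambda$.

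### C. The role of the hypotheses

**Proposition 1.**

*(a) Private advice is needed with three actions. For every $\Gamma>0$, there is a balanced game with $n=2$ and $m=k=3$ in which every subgame-perfect equilibrium with public lotteries and independent mixing loses at least $\lambda/(3(1-\lambda))$.*

*(b) The sign condition in (B1) is needed. There is a game with $n=m=k=2$ and $\Gamma=1$, in which every permutation is a symmetry, such that every self-enforcing policy loses at least $1/(8(1-\lambda))$.*

The proof is in Appendix D. In part (b), the loss would be bounded in $\lambda$ under any one of the possible transition laws if that law were known. The failure is caused by the uncertainty alone.

## V. CONCLUSIONS AND FUTURE WORK

We have determined, up to a factor $O(\log k)$, the worst-case cost of making a robust team policy acceptable to self-interested players. In arbitrary games, the cost per epoch is proportional to the spread of the payoffs. In balanced games, including all RSSDs, the total cost is bounded independently of the discount factor.

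Three questions remain open. We do not know whether the factor $H_k$ in Lemma 1 is necessary. Our fallback comes from a fixed-point theorem, and we have not given an efficient method to compute or learn it. Finally, the construction requires that disobedience be observed, and it would be useful to know the cost when only the states are seen.

## APPENDIX

### A. Proof of Lemma 1

Extend $\mu_t$ by zero to $t<0$, and set
$$V(x)=\mu_0(x)+\int_0^\infty|\dot\mu_t(x)|\,dt,\qquad o=\int_0^\infty\mu_t\,dt,\qquad T=\|o\|_1.$$
These quantities are finite because $e^{tQ}$ decays exponentially. The number $V(x)$ is the variation of $t\mapsto\mu_t(x)$ on $\mathbb R$, and $oQ=-\mu_0$.

We prove $\sum_xV(x)\le2kH_k$ by induction on $k$, the case $k=0$ being empty. A state with $o(x)=0$ never carries mass and can be deleted. We may thus assume that all $o(x)$, and hence all $V(x)$, are positive.

*Step 1: a weighted bound.* We show that
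$$\sum_xo(x)V(x)\le2T.\tag{7}$$
Define the antisymmetric matrix $W_t(x,y)=\mu_t(x)o(y)-\mu_t(y)o(x)$, and let $S_t=\frac12\sum_{x\ne y}|W_t(x,y)|$. We drop the index $t$ from the notation. Since $oQ=-\mu_0$,
$$(WQ)(x,y)=-\mu(x)\mu_0(y)-o(x)\dot\mu(y).\tag{8}$$
Let $\varepsilon_{xy}=\operatorname{sgn}W(x,y)$, with $\operatorname{sgn}0=0$. By antisymmetry and (8), for almost every $t$,
$$\dot S=-\sum_{x\ne y}\varepsilon_{xy}\,o(x)\dot\mu(y)=\sum_{x\ne y}\varepsilon_{xy}\big[(WQ)(x,y)+\mu(x)\mu_0(y)\big].$$

We have $\varepsilon_{xy}(WQ)(x,y)\le\sum_l|W(x,l)|\,Q(l,y)$. Indeed, the terms with $l=y$ agree, and $Q(l,y)\ge0$ for all other $l$. The row sums of $Q$ are negative and $W(x,x)=0$, so
$$\sum_{y\ne x}\varepsilon_{xy}(WQ)(x,y)\le-\sum_{l\ne x}|W(x,l)|\,Q(l,x)\le-|(WQ)(x,x)|.$$
By (8), the right side is at most $\mu(x)\mu_0(x)-o(x)|\dot\mu(x)|$. Summing over $x$ and using $\|\mu_0\|_1\le1$ gives
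$$\dot S\le\|\mu\|_1-\sum_xo(x)|\dot\mu(x)|.$$
Moreover, $S\ge0$ and
$$S_0\le\sum_{x\ne y}\mu_0(x)o(y)\le T-\sum_x\mu_0(x)o(x).$$
Integrating over $t$ yields (7).

*Step 2: choosing states to remove.* Let $\theta(x)=TV(x)/o(x)$. By the Cauchy–Schwarz inequality and (7),
$$1=\Big(\sum_x\frac{o(x)}T\Big)^2\le\sum_x\frac{o(x)V(x)}T\cdot\sum_x\frac1{\theta(x)}\le2\sum_x\frac1{\theta(x)}.$$
List these values as $\theta_1\le\dots\le\theta_k$. If $\theta_j>2jH_k$ held for every $j$, then $\sum_j1/\theta_j<1/2$, a contradiction. Fix $j\ge1$ with $\theta_j\le2jH_k$. Let $Z$ consist of the first $j$ states, and let $Y$ be its complement.

*Step 3: removing them.* For $z\in Z$, put $\psi_z(t)=Q_{zY}e^{tQ_{YY}}\ge0$ and $c_z=\int_0^\infty\|\psi_z(t)\|_1dt$. By variation of constants, the restriction of $\mu_t$ to $Y$ is
$$\mu^Y_t=\mu^Y_0e^{tQ_{YY}}+\sum_{z\in Z}\int_0^\infty\mu_{t-t'}(z)\,\psi_z(t')\,dt'.\tag{9}$$
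Integrating (9) over $t$ gives $\sum_{z\in Z}o(z)c_z\le\sum_{y\in Y}o(y)$. Hence
$$\sum_{z\in Z}o(z)(1+c_z)\le T.$$

The matrix $Q_{YY}$ satisfies the hypotheses of the lemma. By induction, the coordinates of the first term in (9) have total variation at most $2(k-j)H_k$. The convolution indexed by $z$ has total variation at most $V(z)c_z$. Since $V(z)\le\theta_jo(z)/T$ on $Z$,
$$\sum_xV(x)\le2(k-j)H_k+\sum_{z\in Z}V(z)(1+c_z)\le2(k-j)H_k+\theta_j\le2kH_k.\qquad∎$$

### B. Proof of Lemma 2

Let $R=\max_i\|r^i\|$. Let $\mathcal U$ be the compact convex set of tuples $v=(v^1,\dots,v^n)$ with $\|v^i\|\le R/(1-\lambda)$ that satisfy

- $\|v^i-v^j\|\le D$ for all $i,j$ in case (a);
- $v^1=\dots=v^n$ in cases (b) and (c).

For $v\in\mathcal U$ and $s\in\mathcal S$, consider the one-stage game $q^i(a)=\rho^i_{(s,a)}(v^i)$. In all cases $\|q^i-q^j\|\le D$. In case (a), this follows from $\Gamma+\lambda D=D$. In cases (b) and (c), we also have $q^{g(i)}(ga)=q^i(a)$ for $g\in\mathcal G$.

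Let $\Sigma_s(v)$ be the set of correlated equilibria $\alpha$ of this game that satisfy
$$\alpha q^j\ge\max_{i,a}q^i(a)-(\kappa-2)D\quad\text{for all }j.\tag{10}$$
In cases (b) and (c), we also require $\alpha$ to be $\mathcal G$-invariant. In case (c), we further require it to be supported on pure Nash equilibria.

*The sets are nonempty.* In case (a), this is Theorem 1. In case (b), average the distribution of Theorem 1 over $\mathcal G$. This preserves (10) and the equilibrium conditions.

In case (c), we claim that
$$q^i(a)=\Phi(a)+e^i(a^{-i}),\tag{11}$$
where all values of all the functions $e^i$ lie in one interval of length $(n-1)\Gamma$.

For public-goods payoffs, take $e^i=\sum_{j\ne i}c(s,a^j)$. Then $q^i-e^i$ does not depend on $i$, and the values of $c(s,\cdot)$ differ by at most $\Gamma$.

For two actions under (B1), call the actions cooperation and defection. Let $A_\hbar$ and $B_\hbar$ be the values of $q^i$ for a cooperator and a defector when $\hbar$ players cooperate. Set $E_l=\sum_{j=1}^l(B_j-A_j)$ for $0\le l\le n-1$. Take $e^i=E_l$, where $l$ is the number of cooperators other than $i$. Then (11) holds because $A_\hbar-E_{\hbar-1}=B_\hbar-E_\hbar$ for $0<\hbar<n$. The bound on the range follows from $|B_j-A_j|\le\Gamma$.

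By (11), a maximizer $a^\circ$ of $\Phi$ is a pure Nash equilibrium, and $q^j(a^\circ)\ge q^i(a)-(n-1)\Gamma$ for all $i,j,a$. The uniform distribution on its orbit therefore belongs to $\Sigma_s(v)$.

*The fixed point.* Each set $\Sigma_s(v)$ is convex. The correspondence $\Sigma_s$ has a closed graph, because $q$ is continuous in $v$ and the defining conditions are preserved under limits.

Let $F(v)$ consist of all tuples $w$ with $w^i(s)=\sum_a\alpha_s(a)\rho^i_{(s,a)}(v^i)$, where $\alpha_s\in\Sigma_s(v)$ for each $s$. Then $F(v)\subseteq\mathcal U$. In cases (b) and (c), the equality of the $w^i$ follows from invariance and the transitivity of $\mathcal G$. The correspondence $F$ has nonempty convex values and a closed graph. Kakutani's theorem gives a point $v\in F(v)$, with associated distributions $\alpha_s$.

Set $\sigma(\cdot\mid s)=\alpha_s$. Uniqueness in (1) gives $v^i_\sigma=v^i$, and hence $J^i(h,a,\hat a)=q^i(\hat a)$. The equilibrium conditions on $\alpha_s$ are exactly (3), and in case (c) they hold term by term. Finally, (10) gives (6). ∎

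### C. Proof of Lemma 3

Count time from $h$, fix the first recommendation $a$, and fix any strategy of nature. Let everybody obey. Let $\tau\in\{1,2,\dots,\infty\}$ be the first time at which the state is outside $\mathcal S^+$. Terms that contain $\lambda^\tau$ are zero if $\tau=\infty$.

From time $\tau$ on, player $i$ expects at least $u(s_\tau)\ge v^*(s_\tau)-\eta_\ell$. Her expected return is therefore at least
$$\mathbb E\Big[\sum_{t<\tau}\lambda^tr_t+\lambda^\tau v^*(s_\tau)\Big]-\lambda\eta_\ell+\mathbb E\sum_{t<\tau}\lambda^t(r^i_t-r_t).\tag{12}$$

Every profile $a_t$ played before $\tau$ is the image of $d^*(s_t)$ under the identity or a symmetry, so $\rho_{(s_t,a_t)}(v^*)=v^*(s_t)$. The discounted team payoffs plus the discounted value of $v^*$, stopped at $\tau$, thus form a bounded submartingale. Hence the first term of (12) is at least $v^*(s)$.

It remains to show that the last term is at least $-2D$. In case (a), it is at least $-\Gamma/(1-\lambda)=-D$.

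Under (B2), the summand at $t=0$ is at least $-\Gamma$. Each later summand has conditional mean zero given the history up to $s_t$. This is because $r^i_t-r_t$ does not depend on $s_{t+1}$, and $g^{-1}(i)$ is uniform on the players.

Under (B1), we claim that $|z^i-z^j|\le\Gamma$ throughout the cooperation phase. This holds at the start of play. If $i$ receives a better role than $j$, then both $z^j-z^i$ and $r^i_t-r^j_t$ lie in $[0,\Gamma]$, whatever the next state. The new value of $z^j-z^i$ is their difference, which proves the claim.

The balances sum to zero, so $|z^i|\le\Gamma$. The partial sums $X_t=\sum_{t'<\min(t,\tau)}(r^i_{t'}-r_{t'})$ are differences of two balances, and hence $|X_t|\le2\Gamma$. Summation by parts gives, on every path,
$$\sum_{t<\tau}\lambda^t(r^i_t-r_t)=(1-\lambda)\sum_{t\ge0}\lambda^tX_{t+1}\ge-2\Gamma.$$

Taking the infimum over nature's strategies completes the proof. ∎

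### D. Proof of Proposition 1

(a) We embed the cyclic game of Shapley and of Moulin and Vial [26]. The actions are the residues modulo $3$. In the initial state, player $i$ receives $\Gamma$ if $a^i=a^{-i}+1$, and $0$ otherwise. Equal actions lead to an absorbing state that pays both players $0$. Unequal actions lead to one that pays both players $1$.

Put $c=\lambda/(1-\lambda)$. Against a mixed action $\beta$, action $x$ earns $(c+\Gamma)\beta_{x-1}+c\beta_{x+1}$ in total. Conditionally on the public lottery, initial play must be a Nash equilibrium of this game.

Suppose that $\beta_y=0$ in such an equilibrium. For the other player, action $y$ then beats $y+1$ by $\Gamma\beta_{y+2}+c\beta_{y+1}>0$, so she does not use $y+1$. Repeating the argument gives $\beta_{y+2}=0$ and then $\beta_{y+1}=0$, which is impossible.

Both players therefore use all actions and are indifferent among them. The payoff matrix has equal row sums and determinant $c^3+(c+\Gamma)^3\ne0$, so both mix uniformly. The team return is $(2c+\Gamma)/3$, whereas $v^*=c+\Gamma/2$. The loss exceeds $c/3$.

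(b) The states and the actions are $1$ and $2$, and nature may choose either next state with certainty. If the actions agree, both players receive $1/4$. If they differ, the player whose action equals the next state receives $1$, and the other receives $0$. Thus $v^*=1/(2(1-\lambda))$.

By ignoring all advice and tossing a fair coin, player 1 secures $1/(8(1-\lambda))$. A self-enforcing policy must give her at least this much against every strategy of nature.

Let nature always choose the state that differs from her action. Her return is then $M/4$, where $M$ is the expected discounted number of agreements. Hence $M\ge1/(2(1-\lambda))$. Against this strategy, the team return is $v^*-M/4\le v^*-1/(8(1-\lambda))$. ∎
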